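# A second critical coupling and sharp bounds on the timescales of adaptive recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical solutions of dynamical mean field theory indicate that random networks do not inherit the timescale of a slow adaptation current. Here we determine how far this conclusion extends. We consider the stationary mean field equations of inhibition-dominated threshold-linear networks, and their solutions with square-integrable autocorrelation. Each unit carries the same arbitrary mixture of linear adaptation currents, none faster than the membrane. Let $r>1$ be the ratio of the coupling to its value at the onset of fluctuations. For every $r\neq2$, we prove that the width of the autocorrelation is bounded independently of the number, strengths and time constants of the currents. At $r=2$ no such bound holds. There, noiseless solutions exist and their timescale is of order $1+\sqrt{\sum_k g_k/\tau_k}$ in membrane units, where $g_k$ and $\tau_k$ are the adaptation couplings and time constants. We also compute the exact leading coefficient of the divergence as $r$ increases to $2$ in the limit of strong adaptation. Adaptation can therefore generate arbitrarily long correlations at exactly one relative coupling above onset, and it does so by being strong rather than slow.

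## Introduction

Neurons adapt over many timescales [1, 2], and it is natural to ask whether recurrent networks can turn these processes into long-lasting correlations. Beiran and Ostojic [3] studied this question in random excitatory-inhibitory networks with one adaptation current per unit. Solving the equations of dynamical mean field theory (DMFT) numerically, they found that the width of the autocorrelation saturates as adaptation becomes slower, whereas it grows in proportion to a synaptic time constant. They suggested superposing several currents as an extension. In concurrent work, Muscinelli, Gerstner and Schwalger [4] formulated the theory for general linear units. They found numerically that adaptation produces resonant fluctuations whose coherence is greatest at the onset of chaos.

Without hidden variables, the DMFT equations have a conserved energy and can be integrated [5]. This method covers threshold-linear networks [6–8] and white noise [9], and colored noise has been treated by expansions [10]. With adaptation, both [3] and [4] relied on numerical iteration instead. To our knowledge, no bound on the timescale that is uniform in the adaptation parameters has been established. In particular, it has remained open whether some mixture of currents can produce long correlations away from onset.

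In this study we answer this question for the mean field model of [3]. We prove an upper bound valid for all mixtures, construct solutions, and show that they attain the bound. The bound degenerates at a single point, twice the onset coupling, where strongly adapting networks slow down for a second time.

## Results

We measure time in units of the membrane time constant and consider the network

$$
\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)-\sum_kg_kw_{ik}+\eta_i,\qquad \tau_k\dot w_{ik}=-w_{ik}+x_i-\gamma .
$$

There are finitely many adaptation currents, possibly none, with $g_k>0$ and $\tau_k\ge1$. The transfer function is $\phi(x)=\min([x-\gamma]^+,\phi_{\max})$. We take $-\phi_{\max}<\gamma<0$, which places the fixed point in the linear range. The inputs $\eta_i$ are independent white noises of intensity $D\ge0$.

As in [3], the connectivity is random with fixed in-degree. It enters the mean field theory through the effective coupling $J_{\rm eff}=\sum_jJ_{ij}$, which we assume is at most zero, and the coupling strength $J=(\sum_jJ_{ij}^2)^{1/2}$, called $J_{cs}$ in [3]. We set

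$$
g_w=\sum_kg_k,\qquad \Omega^2=\sum_k\frac{g_k}{\tau_k}.
$$

### Single unit: frequency response

The power gain of a unit at frequency $\omega$ is $1/L(\omega)$, where

$$
L(\omega)=\Big|1+i\omega+\sum_k\frac{g_k}{1+i\omega\tau_k}\Big|^2 .
$$

The fixed point of the network loses stability at $J_c=\min_\omega\sqrt{L(\omega)}$ [3, 4]. For every mixture, $1\le J_c\le2$, and the minimum is reached at a unique frequency $\omega_0\ge0$ with $|\omega_0^2-\Omega^2|\le2$ (see *Methods*). We compare networks at equal relative coupling

$$
r=J/J_c>1 .
$$

### Fluctuating activity: dynamical mean field theory

DMFT describes the input current as a stationary Gaussian process with mean $\mu$, variance $\sigma^2$ and normalized autocorrelation $\rho(t)=\int e^{i\omega t}p(\omega)\,d\omega$. The self-consistency conditions [3, 4] are

$$
(1+g_w)(\mu-\gamma)=J_{\rm eff}\langle\phi\rangle-\gamma,\qquad
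\sigma^2L(\omega)p(\omega)=J^2S_\phi(\omega)+\frac{D}{2\pi},\tag{1}
$$

where $S_\phi$ is the spectral density of $\phi(x)-\langle\phi\rangle$. A **fluctuating state** is a solution with $\sigma>0$ and $\int\rho^2dt<\infty$. This excludes frozen and periodic solutions, but assumes no bound on the value of the integral.

Let $\rho_\phi$ be the normalized autocovariance of the firing rate. Its envelope is the modulus of its analytic signal. We define $\tau_{\rm corr}$ as the total length of the set of lags at which this envelope is at least $e^{-1/2}$. For a decreasing envelope, this is the width used in [3]. All our bounds on $\tau_{\rm corr}$ also hold for $\int\rho_\phi^2dt$ and $\int\rho^2dt$.

Throughout, $r$ ranges over a fixed compact subinterval of $(1,\infty)$. **The positive constants $c$ and $C$ depend only on this interval.** The timescale is governed by

$$
\varepsilon=|r-2|+\frac1{1+\Omega}.
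$$

**Theorem 1.** *Every fluctuating state, at any noise intensity, satisfies*

$$
\tau_{\rm corr}\le C/\varepsilon .
$$

*Moreover, the normalized spectral densities of the current and of the rate are at most $C/\varepsilon^3$.*

For fixed $g_w$ we have $\Omega\le\sqrt{g_w}$. The timescale then stays bounded however slow the currents are, as observed in [3], and frequencies below $1/\tau_k$ carry a fraction $O(1/\tau_k)$ of the variance. For $r\ne2$, the bound is also independent of the strength of adaptation.

### A second critical coupling

The exception at $r=2$ is real.

**Theorem 2.** *Let $D=0$. A fluctuating state exists for every $r>1$ and every mixture of currents. If*

$$
r\le2\qquad\text{or}\qquad -J_{\rm eff}\ge1+g_w,\tag{2}
$$

*then every fluctuating state satisfies*

$$
\frac{c}{|r-2|+(1+\Omega)^{-1}}\ \le\ \tau_{\rm corr}\ \le\ \frac{C}{|r-2|+(1+\Omega)^{-1}} .
$$

*If (2) fails, we still have $\tau_{\rm corr}\ge c/\big(\sqrt{r-2}+(1+\Omega)^{-1}\big)$.*

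Thus, for $r>1$, the supremum of $\tau_{\rm corr}$ over all mixtures is infinite if and only if $r=2$. One current, with time constant $\tau_w$, is enough. At $J=2J_c$, the noiseless model of [3] has a timescale of order

$$
1+\sqrt{g_w/\tau_w}.
$$

This expression decreases with $\tau_w$. For large $g_w$ it exceeds both time constants of the unit by an arbitrary factor.

The mechanism can be read from the identity $[x]^+=x/2+|x|/2$. Strong adaptation turns each unit into a band-pass filter centered near $\Omega$. The even term $|x|/2$ sends a signal in this band to frequencies near $0,2\Omega,4\Omega,\dots$, which the next unit rejects. When the mean current sits at threshold, the network therefore acts on the band almost linearly, with gain $1/2$. Such a network is marginally stable at $J=2J_c$.

In the limit of strong adaptation, the divergence can be computed exactly.

**Theorem 3.** *Fix $r\neq 2$ sufficiently close to $2$. Consider a sequence of noiseless fluctuating states satisfying (2), with $\Omega\to\infty$. Along a subsequence, $J_c$ converges and the envelope of $\rho$ converges locally uniformly to a positive function $E$. This function decreases for $t>0$, and $-E'(t)/E(t)\to\lambda$ as $t\to\infty$, where*

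$$
\frac1\lambda=\frac{4}{\sqrt{16/\pi-5}}\;\frac{1+o(1)}{|J-2J_c|}.
$$

*Here $J$ and $J_c$ denote their limits, and $o(1)\to0$ as $r\to2$, uniformly over such sequences.*

The prefactor is approximately $13.1$.

### Comparison with synaptic filtering

The network with synaptic filtering of [3] obeys (1) with $g_w=0$, $L=(1+\omega^2)(1+\tau_s^2\omega^2)$ and $J_c=1$. It has no exceptional coupling.

**Proposition 4.** *For every $r>1$ and $\tau_s\ge0$, the noiseless network with synaptic filtering has a fluctuating state. Every such state satisfies $c(1+\tau_s)\le\tau_{\rm corr}\le C(1+\tau_s)$.*

## Discussion

The conclusion of [3], that adaptation yields only a bounded timescale, extends to all mixtures of linear currents at every relative coupling $r>1$ except one. At that coupling the timescale is still not inherited from adaptation. It arises because adaptation filters out the nonlinear terms that would otherwise decorrelate the activity. The effect requires $\Omega\gg1$, and what persists is the envelope of a fast oscillation.

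Our bounds are compatible with the growth of the correlation time with $\tau_w$ reported in [4]. That study used the center of mass of the absolute autocorrelation, which is sensitive to long tails of small amplitude.

Mastrogiuseppe and Ostojic [8] identified a different second coupling, beyond which a network without adaptation is stabilized only by saturation. By Theorem 1, the timescale does not diverge there. Conversely, under the strong inhibition in (2), the slowing down near $2J_c$ occurs while saturation is negligible on both sides.

Our results concern the stationary mean field equations, which are an approximation at finite in-degree. We do not prove that their solutions are unique or dynamically attracting. The constants are not uniform as $r\to1$ or $r\to\infty$. When (2) fails, our upper and lower bounds do not match.

## Methods

We write $Q=1+\Omega$ and $d(\omega)=\big||\omega|-\omega_0\big|$. Brackets $\langle\cdot,\cdot\rangle$ denote the $L^2$ inner product, and $p(I)=\int_Ip$. The variable $Z$ is standard Gaussian, with density $G$ and upper tail $\bar\Phi$.

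### Single neuron dynamics

**Lemma 1.** *Set $\alpha_0=0$ and $\alpha_k=1/\tau_k$ for $k\ge1$. There are weights $\theta_k\ge0$ summing to one such that*

$$
L(\omega)-J_c^2=(\omega^2-\omega_0^2)^2\sum_{k\ge0}\frac{\theta_k}{\omega^2+\alpha_k^2}.\tag{3}
$$

*Moreover, $\Omega^2-1\le\omega_0^2\le\Omega^2+2$ and $1\le J_c\le2$.*

*Proof.* Merge currents with equal time constants, and let $H(s)=1+s+\sum_{k\ge1} g_k\alpha_k/(s+\alpha_k)$. Partial fractions of $H(s)H(-s)$ give, with $y=\omega^2$,

$$
L=y+1-2\Omega^2+\sum_{k\ge1}\frac{R_k}{y+\alpha_k^2},\qquad R_k=2g_k\alpha_k^2H(\alpha_k)>0 .
$$

This is convex in $y$. Let $y_0=\omega_0^2$ be its minimizer on $[0,\infty)$. Put $\theta_k=R_k/(y_0+\alpha_k^2)^2$ for $k\ge1$, and $\theta_0=1-\sum_{k\ge1}\theta_k$. Then $\theta_0$ is the derivative at $y_0$, so it is nonnegative and vanishes if $y_0>0$. Expanding each fraction about $y_0$ with exact remainder gives (3).

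Symmetrizing the double sum gives

$$
\sum R_k=\Omega^4+2\sum g_k\alpha_k^2(1+\alpha_k)\in[\Omega^4,\Omega^4+4\Omega^2].
$$

Since $\theta_0\ge0$, we have $(y_0+1)^2\ge\sum R_k$. If $y_0>0$, then $\theta_0=0$ gives $y_0^2\le\sum R_k$. This proves the bounds on $\omega_0$.

Finally, put $F(\omega)=\sum g_k\alpha_k/(\omega^2+\alpha_k^2)$. Then $\operatorname{Im}H(i\omega)=\omega(1-F)$ and $1\le\operatorname{Re}H(i\omega)\le1+F$, so $J_c\ge1$. To obtain $J_c\le2$, evaluate at $\omega=0$ if $F(0)\le1$, and otherwise at the solution of $F=1$. ∎

### Self-consistent equation for the spectrum

Put $u=(\gamma-\mu)/\sigma$, $v=u+\phi_{\max}/\sigma$ and $f(z)=\min(\max(z,u),v)$, so that $\phi(\mu+\sigma z)=\sigma(f(z)-u)$. The fraction of units in the linear range is $P=\mathbb P(u<Z<v)$. Define

$$
b_n=\frac{J^2}{n!}\big(\mathbb E[f(Z)\mathrm{He}_n(Z)]\big)^2,\qquad n\ge1,
$$

where $\mathrm{He}_n$ are the Hermite polynomials. Gaussian integration by parts gives

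$$
b_1=J^2P^2,\qquad \sum_{n\ge1}nb_n=J^2P,\qquad
b_n=\frac{J^2}{n!}\big(\mathrm{He}_{n-2}(u)G(u)-\mathrm{He}_{n-2}(v)G(v)\big)^2\quad(n\ge2).\tag{4}
$$

By Mehler's formula, $\rho_\phi=\sum b_n\rho^n/\sum b_n$, and the second equation in (1) becomes

$$
Mp=W*p+\nu,\qquad M=L-b_1,\quad W=\sum_{n\ge2}b_np^{*(n-1)},\quad \nu=\frac D{2\pi\sigma^2}.\tag{5}
$$

Here $p$ is an even probability density in $L^2$, and $p^{*n}$ is its $n$-fold convolution.

**Lemma 2.** *In a fluctuating state, $b_1<J_c^2$, and $p$ has a continuous, strictly positive version.*

*Proof.* The function $q=W*p+\nu$ is continuous because $p\in L^2$. Since $f$ is not a polynomial, infinitely many $b_n$ are positive. The set $\{q>0\}$ is therefore nonempty, and it contains two intervals $\pm a+(-s,s)$. On these, $p>0$ almost everywhere. Hence $p^{*n}>0$ on $(-ns,ns)$ for even $n$, and on $a+(-ns,ns)$ for odd $n$. Taking $n$ large with $b_n>0$ shows that $q>0$ everywhere.

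It follows that $M>0$ almost everywhere, so $b_1\le J_c^2$. By (3), equality would make $p=q/M$ non-integrable at $\omega_0$. ∎

We define the gap $\delta\in(0,2]$ by

$$
\delta^2=J_c^2-b_1=J_c^2(1-r^2P^2),\qquad\text{so that}\qquad 0<1/r-P\le\delta^2.\tag{6}
$$

Without adaptation, $1/\delta$ is the familiar decay time of the tail of $\rho$ [9, 10]. We will show that it controls the full width for every mixture, and then estimate it.

Let $I_0=[\omega_0,\omega_0+\delta]$. Eq (3) gives

$$
M\le5\delta^2\ \text{on }I_0,\qquad M\le\delta^2+\omega^2\ \text{for }\omega\ge\omega_0,\qquad
M\ge\begin{cases}d^2&\text{if }\omega_0\ge1,\\ d^2/2&\text{if }d\ge1.\end{cases}\tag{7}
$$

Since $1\ge\nu\int_{I_0}M^{-1}$, we have $\nu\le5\delta$.

We also need to control how fast $M$ varies. Let $S^2$ denote the sum in (3). For $\omega>0$ we have $\omega S\le1$ and $-2S^2/\omega\le(S^2)'\le0$. Together with $2\delta|\omega^2-\omega_0^2|S\le M$, this gives $-2/\delta-2/\omega\le M'/M\le2/\delta$. Integrating, and using that $M$ is even,

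$$
M(\omega+h)\,\chi_h(\omega)^2\le e^{2|h|/\delta}M(\omega),\qquad \chi_h(\omega)=\min(1,|1+h/\omega|).\tag{8}
$$

### Exclusion of narrow spectral peaks

For the existence proof, we allow in this subsection $W=\kappa*\sum_{n\ge2}b_np^{*(n-1)}$, where $\kappa$ is any even probability measure. We assume $Mp=W*p+\nu$, with $\delta>0$ and $p$ a positive even probability density in $L^2$.

The first inequality below is the Schur test. The second uses a symmetrization of the kind behind Stam's inequality [11]. Related positivity properties on odd functions are known for solitary waves under other hypotheses [12, 13].

**Lemma 3.** *For real functions for which the right-hand sides are finite,*

$$
\langle\psi_1,W*\psi_2\rangle^2\le\int M\psi_1^2\int M\psi_2^2,\tag{9}
$$

$$
2\langle\psi,W*\psi\rangle\le\int M\psi^2\qquad\text{if }\psi\text{ is odd}.\tag{10}
$$

*Proof.* For (9), apply Cauchy–Schwarz to $\psi_1/p$ and $\psi_2/p$ under the measure $W(\omega-\omega')p(\omega)p(\omega')\,d\omega\,d\omega'$, and use $W*p\le Mp$.

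For (10), consider the measure on $(s_0,\dots,s_n)$ given by

$$
dm_n=p(s_0)\cdots p(s_n)\,ds_1\cdots ds_n\,\kappa(d\xi),\qquad s_0=\xi-s_1-\dots-s_n .
$$

It is invariant under permutations of the $n+1$ variables. Put $F=\psi/p$. Since $\psi$ is odd,

$$
X_n:=\int F(s_0)^2dm_n=\int\frac{\psi^2}{p}\,(\kappa*p^{*n}),\qquad
Y_n:=-\int F(s_0)F(s_1)\,dm_n=\langle\psi,\kappa*p^{*(n-1)}*\psi\rangle .
$$

These are finite whenever $b_n>0$. In that case,

$$
0\le\int\Big(\sum_{i=0}^nF(s_i)\Big)^2dm_n=(n+1)(X_n-nY_n).
$$

As $X_n\ge0$ and $n\ge2$, we get $X_n\ge2Y_n$. Multiply by $b_n$, sum, and use $W*p\le Mp$. ∎

**Lemma 4.**

$$
\delta^2\int p^2\le6\nu+\frac{10^3}{\delta}\int_{-\delta}^{\delta}W*p*p .\tag{11}
$$

*Proof.* Let $X=\int Mp^2=\langle p,W*p\rangle+\nu$, which is finite. For $|h|\le\delta/10$, put $p_h=\chi_hp$ and

$$
\psi(\omega)=p_h(\omega-h)-p_h(-\omega-h).
$$

This function is odd. By (8) and $e^{1/5}<5/4$,

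$$
\int M\psi^2\le2\int M(\omega+h)p_h(\omega)^2d\omega\le\tfrac52X .
$$

Since $0\le p_h\le p$, we also have $\langle\psi,W*\psi\rangle\ge2\langle p_h,W*p_h\rangle-2(W*p*p)(2h)$. Thus (10) gives

$$
4\langle p_h,W*p_h\rangle\le\tfrac52X+4(W*p*p)(2h).
$$

Now draw $h$ with density $1/(16|h|\ln2)$ on $\delta/2560\le|h|\le\delta/10$. For every $\omega\ne0$,

$$
\mathbb E[1-\chi_h(\omega)]\le\frac1{16\ln2}\int_0^2\frac{1-|1-x|}{x}\,dx=\frac18 .
$$

Hence $\mathbb E[\chi_h(\omega)\chi_h(\omega')]\ge3/4$, and the average of $4\langle p_h,W*p_h\rangle$ is at least $3(X-\nu)$. Therefore

$$
X\le6\nu+8\,\mathbb E(W*p*p)(2h).
$$

The density of $2h$ is at most $116/\delta$, and $X\ge\delta^2\int p^2$. ∎

### Odd and even harmonics

We return to (5). Split $W=W_o+W_e$ according to whether $n$ is odd or even, and set $\ell=\delta+1/Q$.

**Odd terms.** Let $T(s)=[1-|s|/\delta]^+$. Taking $\psi_1=\psi_2=\mathbf 1_{I_0}$ in (9) gives

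$$
(W*T)(0)\le5\delta^2.\tag{12}
$$

The function $W_o$ contains only even convolution powers of $p$. Both $W_o$ and $T$ thus have nonnegative Fourier transforms, so $W_o*T$ is largest at zero. Consequently,

$$
\int_IW_o\le10\delta^2\quad\text{for every interval }I\text{ of length }\delta .\tag{13}
$$

By averaging, the same holds for $W_o*p$ and $W_o*p*p$.

**Even terms.** Suppose $\omega_0\ge4$, so that $Q/2\le\omega_0\le2Q$. Let $t_0=\pi/\omega_0$ and $\zeta=1+\rho(t_0)$. We have $1+\cos\omega t_0\le\min(2,d^2t_0^2/2)$ and $p\le(W*p+\nu)/d^2$. Integrating the product gives

$$
\zeta\le C(Q^{-2}+\nu/Q)\le C\ell^2.\tag{14}
$$

On the band $\mathcal B=\{d\le\omega_0/2\}$ we have $\cos\omega t_0\le0$, and on $[-\delta,\delta]$ we have $\cos\omega t_0\ge0$. So, for even $n$,

$$
p^{*n}(\mathcal B)\le1-\rho(t_0)^n\le n\zeta,\qquad
p^{*(n+1)}([-\delta,\delta])\le1+\rho(t_0)^{n+1}\le(n+1)\zeta .
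$$

Summing with (4),

$$
\int_{\mathcal B}W_e*p\le J^2\zeta,\qquad \int_{-\delta}^\delta W_e*p*p\le2J^2\zeta .\tag{15}
$$

**Lemma 5.** *For every fluctuating state and every $a>0$,*

$$
\int_{-\delta}^\delta W*p*p\le C\ell^2,\qquad p(d>a)\le C\ell/a .\tag{16}
$$

*Proof.* If $\omega_0<4$, then $\ell\ge1/6$. The first bound follows from $\int W\le J^2$. The second is trivial for $a<1$, while for $a\ge1$, (7) gives $p(d>a)\le2J^2/a^2+8\nu/a$.

If $\omega_0\ge4$, the first bound follows from (13)–(15). For the second, we may assume $a\ge\ell$. Integrate $p\le(W*p+\nu)/d^2$ over $\{d>a\}$.

- The noise contributes at most $4\nu/a\le20\delta/a$.
- The odd terms contribute at most $C\sum_{j\ge0}\delta^2/(a+j\delta)^2\le C\delta/a$, by (13).
- The even terms inside $\mathcal B$ contribute at most $C\ell^2/a^2$, by (14) and (15).
- Outside $\mathcal B$ we have $d^2\ge a\omega_0/2$, so the even terms contribute at most $2J^2/(a\omega_0)$.

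Each contribution is at most $C\ell/a$. ∎

### Upper bound on the timescale

**Lemma 6.** *If $P$ lies in a fixed compact subinterval of $(0,1)$, then, with constants depending on that interval,*

$$
b_2+b_3+b_5\ge c,\qquad b_3+b_5\ge c\,(P-\tfrac12)^2 .
$$

*Proof.* Allowing $u=-\infty$ and $v=\infty$, the admissible pairs $(u,v)$ form a compact set. By (4), $(b_3+b_5)/J^2$ is comparable to $e_1^2+e_3^2$, where $e_j=u^jG(u)-v^jG(v)$.

Suppose $e_1=e_3=0$. If $uG(u)\ne0$, then $u$ and $v$ have the same sign and the same square, which is impossible. The only zeros are therefore $(0,\infty)$ and $(-\infty,0)$. At both, $b_2>0$. Compactness and $J\ge1$ give the first bound, and reduce the second to neighborhoods of these two points.

By symmetry, consider $|u|\le1$ and $v\ge2$. The identities

$$
(v^2-u^2)\,vG(v)=u^2e_1-e_3,\qquad uG(u)=e_1+vG(v)
$$

give $|u|+vG(v)\le C(|e_1|+|e_3|)$. Finally, $|P-\frac12|\le|u|+vG(v)$. ∎

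**Lemma 7.** *Every fluctuating state satisfies $\delta\ge c\varepsilon$.*

*Proof.* We may assume $\delta\le1/2$. Then (6) gives $1/(2r)\le P\le1/r$, so Lemma 6 applies. By (16), we can choose $a=C\ell\ge\delta$ such that $I_1=[\max(0,\omega_0-a),\omega_0+a]$ has $p(I_1)\ge1/4$.

For $m=1,2$, the density $p^{*m}$ gives mass at least $1/16$ to an interval of length $4a$. Cover this interval by at most $Ca/\delta$ disjoint cells of length $\delta/2$. By Cauchy–Schwarz, two independent samples fall in the same cell with probability at least $c\delta/\ell$. Their difference has density $p^{*2m}$, so $(p^{*2m}*T)(0)\ge c\delta/\ell$. Eq (12) now yields

$$
b_3+b_5\le C\delta\ell .\tag{17}
$$

Next apply (9) with $\psi_1=\mathbf 1_{I_0+I_1}$ and $\psi_2=\mathbf 1_{I_0}$. Since $W\ge b_2p$, the inner product is at least $b_2\delta/4$. The interval $I_0+I_1$ has length at most $3a$ and lies in $[\omega_0,2\omega_0+2a]$, where $M\le CQ^2$. Hence $b_2^2\delta^2\le CQ^2\ell\delta^3$, that is,

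$$
b_2^2/Q^2\le C\delta\ell .\tag{18}
$$

By Lemma 6, (17) and (18) imply $\delta(\delta+1/Q)\ge c/Q^2$. Thus $\delta\ge c/Q$ and $\ell\le C\delta$. Lemma 6 and (17) then give $|P-\frac12|\le C\delta$. With (6), we obtain $|r-2|\le C\delta$. ∎

**Proof of Theorem 1.** Combining (11) and (16) with $\nu\le5\delta$ and $\ell\le C\delta$ gives $\int p^2\le C/\delta$. The squared envelope of $\rho_\phi$ has integral $2\int\rho_\phi^2$, and $|\rho_\phi|\le|\rho|$. By Chebyshev's inequality,

$$
\tau_{\rm corr}\le2e\int\rho_\phi^2\le2e\int\rho^2=4\pi e\int p^2\le C/\delta\le C/\varepsilon .\tag{19}
$$

For $n\ge2$ we have $p^{*n}\le\int p^2$. Eq (5) therefore gives $p\le(J^2\int p^2+\nu)/\delta^2\le C/\varepsilon^3$. The normalized spectrum of the rate is a mixture of the $p^{*n}$, so it obeys the same bound. ∎

### Lower bound on the timescale

In this subsection $D=0$.

**Lemma 8.** *Every fluctuating state satisfies $\tau_{\rm corr}\ge c/\delta$.*

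*Proof.* Integrating (5) gives $J_c^2\le\sum b_n\le J^2P$, so $P\ge r^{-2}$. By (4) and $1-\rho^n\le n(1-\rho)$,

$$
1-\rho_\phi\le(1-\rho)/P\le r^2(1-\rho).
$$

Let $\theta=1/(10r^2)$. By (16) and Lemma 7, we can choose $a=C\delta$ with $2p(d>a)\le\theta$. Then $|\rho(t)-\cos\omega_0t|\le a|t|+\theta$. Consequently $\rho_\phi(t)\ge0.7>e^{-1/2}$ whenever $|t|\le\theta/a$ and $1-\cos\omega_0t\le\theta$. These lags have total length at least $c/a$, whatever the value of $\omega_0$. The envelope is at least $\rho_\phi$, which proves the claim. ∎

It remains to bound $\delta$ from above. Put $Y=|Z|$ and $A=[Y-v]^+$. The quantity $\mathbb EA^2$ measures the effect of saturation.

**Lemma 9.** *Suppose $\omega_0\ge4$, and let $\eta=[r-2]^++Q^{-2}$. Then*

$$
\mathbb EA^2\le C\eta,\qquad \delta^2+\min(u^2,1)\le C(\varepsilon^2+\mathbb EA^2).\tag{20}
$$

*If (2) holds and $\varepsilon$ is sufficiently small, then $\mathbb EA^2\le CQ^{-2}$.*

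*Proof.* Let $f_o$ be the odd part of $f$, so that $\sum_{n\text{ odd}}b_n=J^2\mathbb Ef_o(Z)^2$. Integrate $Lp=\sum b_np^{*n}$ over $\mathcal B$. Using (14), (15) and $p(\mathcal B^c)\le4J^2/\omega_0^2$, we get

$$
J_c^2\le J^2\,\mathbb Ef_o^2+CQ^{-2}.
$$

The best linear approximation to $f_o(Z)$ is $PZ$, so $\mathbb Ef_o^2-P^2\le\mathbb E(f_o-Z/2)^2$. We deduce

$$
1-4\mathbb Ef_o^2\le C\eta,\qquad \delta^2\le J^2\,\mathbb E(f_o-Z/2)^2+CQ^{-2}.\tag{21}
$$

The first equation in (1) reads

$$
|J_{\rm eff}|\frac{\langle\phi\rangle}{\sigma}-(1+g_w)u=\frac{|\gamma|}\sigma\le v-u .\tag{22}
$$

In particular, $-g_wu\le v$. Since $v>u$ and $g_w\ge\Omega^2>0$, this gives $v>0$ and $-u\le v/\Omega^2$. With $B=\min(Y,|u|)$, we then have

$$
2f_o(Y)=Y-U,\qquad U=A+\operatorname{sgn}(u)B .\tag{23}
$$

*Case $u\ge0$.* Here $0\le U\le Y$, so

$$
1-4\mathbb Ef_o^2=\mathbb E[U(2Y-U)]\ge\mathbb E[YU]\ge\mathbb EA^2+c\min(u,1).
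$$

By (21), both terms on the right are at most $C\eta$. Note also that $\eta\le\varepsilon$.

*Case $u<0$.* The inequality $\mathbb P(Y>s+t)\le e^{-t^2/2}\mathbb P(Y>s)$, for $s,t\ge0$, gives $\mathbb EA^2\le3\mathbb EA$ upon integration. Since $2f_o(Y)=\min(Y,v)+B$ and $[Y^2-v^2]^+=A^2+2vA$,

$$
1-4\mathbb Ef_o^2\ge\mathbb E[Y^2-v^2]^+-3|u|\ge\tfrac23(1+v)\mathbb EA^2-3v/\Omega^2 .
$$

Dividing by $1+v$ and using (21) gives $\mathbb EA^2\le C\eta$. Next, $P=1-\bar\Phi(|u|)-\bar\Phi(v)\le1/r$ implies

$$
\min(|u|,1)\le C\big(|r-2|+\bar\Phi(v)\big).
$$

Here $\bar\Phi(v)^2\le C\bar\Phi(v+1)\le C\mathbb EA^2$.

In both cases, therefore, $\mathbb EB^2\le\min(u^2,1)\le C(\varepsilon^2+\mathbb EA^2)$. Eqs (21) and (23) complete the proof of (20).

The last claim is immediate for $r\le2$. Suppose instead that $|J_{\rm eff}|\ge1+g_w$. For small $\varepsilon$, (20) forces $|u|$ to be small and $v$ to be large. Then $u\le1/6$ and $\langle\phi\rangle/\sigma=\int_u^v\bar\Phi\ge1/3$. Eq (22) gives $v-u\ge\Omega^2/6$, and hence $\mathbb EA^2\le CQ^{-2}$. ∎

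**Proof of the bounds in Theorem 2.** If $\omega_0<4$, or more generally if $\varepsilon$ is bounded below, then $\delta\le2\le C\varepsilon$. Otherwise Lemma 9 gives $\delta\le C\varepsilon$ under (2), and $\delta\le C(\sqrt{r-2}+1/Q)$ when (2) fails. Apply Lemma 8 and Theorem 1. ∎

### Existence of the fluctuating state

We add noise and smooth the nonlinear terms, and then remove both modifications using the estimates above. The network parameters are fixed in this subsection.

Since $J_{\rm eff}\le0$, the first equation in (1) determines $\mu$ uniquely and continuously from $\sigma$. Thus $b_n$ and $\nu$ are continuous functions of $\sigma$. Fix $D\in(0,1]$ and a centered Gaussian density $\kappa$, and let $\Gamma=\int L^{-1}$. Choose $\sigma_+$, independently of $D$ and $\kappa$, and then $\sigma_-<\sigma_+$, such that

$$
\frac{J^2\phi_{\max}^2+\Gamma/2\pi}{\sigma_+^2}<1<\nu(\sigma_-)\Gamma .
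$$

Given $\sigma\in[\sigma_-,\sigma_+]$ and an even probability density $p$, put

$$
q=\kappa*\sum_{n\ge2}b_np^{*n}+\nu .
$$

This function lies between two positive constants independent of $(\sigma,p)$. By (3), $\int(L-J_c^2)^{-1}=\infty$. Hence there is a unique $\beta<J_c^2$ with $\int q/(L-\beta)=1$, and it stays in a compact subset of $(-\infty,J_c^2)$. Define

$$
\tilde p=\frac q{L-\beta},\qquad \tilde\sigma=\text{the point of }[\sigma_-,\sigma_+]\text{ nearest to }\sigma+b_1-\beta .
$$

Then $\tilde p\le K/(1+\omega^2)$ for a fixed $K$. The even probability densities obeying this bound form a convex set, compact under weak convergence of measures.

The map $(\sigma,p)\mapsto(\tilde\sigma,\tilde p)$ is continuous. Indeed, (4) controls the tail of the series uniformly, so $q$ converges pointwise along any convergent sequence of arguments. Dominated convergence and uniqueness then give convergence of $\beta$ and $\tilde p$. The Schauder–Tychonoff theorem provides a fixed point, which satisfies $p=(\beta p+q)/L$.

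If $\sigma=\sigma_+$, then $\beta\le b_1$, and integration gives $1\le\sum b_n+\nu\Gamma$. This is impossible because $\sum b_n\le J^2\phi_{\max}^2/\sigma^2$. If $\sigma=\sigma_-$, then $\beta\ge b_1\ge0$, which gives the contradiction $1\ge\nu\Gamma$. So $\sigma$ is interior and $\beta=b_1$. We have solved (5) with the smoothed $W$.

**Removing the smoothing.** Let the variance of $\kappa$ tend to zero. Since $\delta\ge\nu/5\ge D/(10\pi\sigma_+^2)$, Lemma 4 bounds $\int p^2$ uniformly. The densities are tight, because $\nu\le10$ and

$$
p(|\omega|>R)\le J^2\sup_{|\omega|>R}L^{-1}+\nu\int_{|\omega|>R}L^{-1}.
$$

Along a subsequence, $\sigma$ converges and $p$ converges weakly to a probability density in $L^2$. The equation passes to the limit against compactly supported continuous functions. This gives a fluctuating state with $\sigma\le\sigma_+$ for each $D\in(0,1]$.

**Removing the noise.** Let $D\to0$. Now (19) bounds $\int p^2$ uniformly, and tightness holds as before. If $\sigma\to0$ along a subsequence, then

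$$
\mu-\gamma\to\frac{|\gamma|}{1+g_w-J_{\rm eff}}\in(0,\phi_{\max}).
$$

This would force $P\to1$, contradicting $P<1/r$. So $\sigma$ stays bounded away from zero, and a subsequential limit is a noiseless fluctuating state. This completes the proof of Theorem 2. ∎

### The limit of strong adaptation

**Proof of Theorem 3.** By Lemma 9, $v\to\infty$. Pass to a subsequence along which $u$ and $J_c$ converge. The coefficients $b_n$ and the gap $\delta$ then converge, and we keep the same symbols for the limits. Lemmas 7 and 9 give $|u|\le C|r-2|$ and $c|r-2|\le\delta\le C|r-2|$.

A frequency drawn from $p$ has the form $\pm(\omega_0+s)$, where the sign is fair and independent of $s$. The envelope of $\rho$ is $|\mathbb Ee^{ist}|$. The laws of $s$ are tight by (16), and their densities are bounded in $L^2$ by (19). Along a further subsequence, $\mathbb Ee^{ist}$ therefore converges locally uniformly to a characteristic function $E\in L^2$.

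Test $Lp=\sum b_np^{*n}$ against a compactly supported continuous function of $\omega-\omega_0$. By (3), $L(\omega_0+s)\to J_c^2+4s^2$ locally uniformly. Since $\omega_0\to\infty$, a sum of $n$ frequencies contributes in the limit only if its signs add up to one. Eq (4) justifies taking the limit term by term. After a Fourier transform, we obtain

$$
J_c^2E-4E''=\sum_{n\text{ odd}}b_nc_n|E|^{n-1}E,\qquad c_n=2^{1-n}\binom n{(n+1)/2}.\tag{24}
$$

It follows that $E\in C^2$ and $E''\in L^2$, so $E$ and $E'$ vanish at infinity. The quantity $\operatorname{Im}(\bar EE')$ is conserved, and is therefore zero. Since $E(0)=1$ and $E'(0)$ is purely imaginary, $E'(0)=0$. The imaginary part of $E$ then solves a linear equation with zero initial data, so $E$ is real.

We can now use conservation of energy, as in [5]. With $\beta_n=2b_nc_n/(n+1)$, evaluating the energy at infinity and at zero gives

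$$
\delta^2=\sum_{n\ge3\text{ odd}}\beta_n,\qquad 4E'^2=\sum_{n\ge3\text{ odd}}\beta_n\,(E^2-E^{n+1}).\tag{25}
$$

By (24), $E''(0)<0$. By (25), $E$ then decreases to zero without reaching it, and $-E'/E\to\lambda=\delta/2$.

It remains to expand as $r\to2$. Since $P=\bar\Phi(u)$, (6) gives

$$
u=\frac{\sqrt{2\pi}}4(r-2)+O\big((r-2)^2\big).
$$

By (23), $(Z-2f_o(Z))/u\to\operatorname{sgn}Z$ in $L^2$. The squared normalized Hermite coefficients of the sign function are the Taylor coefficients of $(2/\pi)\arcsin$, namely

$$
s_{2k+1}=\frac2\pi\,\frac{\binom{2k}{k}}{4^k(2k+1)} .
$$

Gauss's summation formula gives $\sum_{j\ge0}\binom{1/2}{j}^2=4/\pi$, and so

$$
\sum_{k\ge1}\frac{s_{2k+1}c_{2k+1}}{k+1}=\frac8\pi\sum_{j\ge2}\binom{1/2}{j}^2=\frac2\pi\Big(\frac{16}\pi-5\Big).
$$

Substituting into (25),

$$
\delta^2=\frac{J^2u^2}{4}\cdot\frac2\pi\Big(\frac{16}\pi-5\Big)(1+o(1))=\frac{(J-2J_c)^2}{4}\Big(\frac{16}\pi-5\Big)(1+o(1)).
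$$

Since $\lambda=\delta/2$, this proves the theorem. ∎

### Synaptic filtering

**Proof of Proposition 4.** Measure time in units of $\sqrt{1+\tau_s^2}$. Then $L=1+\omega^2+\theta\omega^4$ with $0\le\theta\le1/4$. Set $\omega_0=\Omega=0$.

We have $L\ge1+\omega^2$, and $(L-1)^{-1}$ is not integrable at zero. Lemma 2 therefore holds, with $\delta\le1$. Moreover, $M\le5\delta^2$ on $I_0$, $M\ge d^2$, and $M$ is bounded on bounded intervals uniformly in $\theta$. For $\omega>0$,

$$
\frac{2M}\delta\ge\Big(\delta+\frac{\omega^2}\delta\Big)+(\omega^2+2\theta\omega^4)\ge2\omega+4\theta\omega^3=M'\ge0,
$$

so (8) also holds. These are the only properties of $L$ used, when $\omega_0=0$, in Lemmas 3–8, in (19) and in the existence proof. Those arguments give a fluctuating state, and $c\le\tau_{\rm corr}\le C$ for every such state in the rescaled units. ∎
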